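# Collision-Free Zeroth-Order Distributed Online Tracking: Algorithms, Optimality, and the Critical Speed

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ agents in $\mathbb R^d$, each of which follows its own evading target and must keep a fixed safety distance from the other agents. The agents are $1+\epsilon$ times as fast as the targets. Earlier zeroth-order work on this task penalizes collisions and guarantees stationarity on average. We impose separation as a hard constraint and determine when the task is solvable. For every $\epsilon>0$ and $d\ge2$, we give an algorithm that uses one noisy distance reading and one uplink bit per agent per round and never causes a collision. After a transient, its expected root-mean-square error at every instant is within an additive constant of the globally optimal placement for an enlarged safety distance. Neither the constant nor the enlargement depends on $N$. The worst-case error is of order $N^{1/d}$, which is optimal. At equal speeds the answer depends on the dimension. In the plane, even two fully informed agents cannot keep their error bounded. For $d\ge3$, any number of fully informed agents can, but the error must be of order at least $N^{1/(d-1)}$.

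## 1. Introduction

Mobile robots often make decisions with little information. They sense distances instead of gradients, their objectives move, and their links to a coordinating server are narrow. These restrictions lead to zeroth-order (ZO), online and communication-efficient optimization, respectively.

Kaya, Sahin and Hashemi [1] brought the three together in one application. Each robot in a fleet follows a target that tries to escape, the robots must not collide, and a server coordinates them from compressed messages. Their method adds a repulsive penalty to the tracking loss and runs ZO stochastic gradient descent with error feedback. Their theorems bound the time average of the squared gradient norm.

Such a bound leaves the tracking problem open. If two targets coincide, placing both agents on them is a stationary point of the penalized loss, and it is also a collision. The simulations in [1] do record collisions. Moreover, the bound tends to zero only if the total drift over $T$ rounds is $o(\sqrt T)$, whereas an evading target moves forever.

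A hard separation constraint is difficult because the feasible set is nonconvex and the targets can lead arbitrarily many agents into the same place. Every detour loses ground to a fleeing target, and an agent that is barely faster recovers that ground slowly.

### 1.1 Contribution

This work addresses the following question.

*How much faster than their targets must the agents be to track them forever without a collision, and how close can they stay?*

Let $r$ be the safety distance and $1+\epsilon$ the ratio of the maximum speeds. We prove three results.

**i)** Any $\epsilon>0$ suffices in every dimension $d\ge2$, with one noisy distance reading and one uplink bit per agent per round (Theorem 1). Safety holds with certainty. At every instant after a transient, the error is bounded by the *global* optimum of the placement problem for the current targets, with safety distance $\bar r$, plus a term of expected order $\bar r$. Here $\bar r$ is polynomial in $1/\epsilon$ and independent of $N$.

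**ii)** For $d\ge3$, agents that observe their targets exactly need no speed advantage (Theorem 2).

**iii)** Every collision-free algorithm has worst-case error of order at least $r\min\{(N/\sqrt\epsilon)^{1/d},N^{1/(d-1)}\}$. In the plane the error is also of order at least $r/\sqrt\epsilon$ (Theorem 3).

Tracking is plainly impossible for slower agents, and on a line, where agents cannot pass each other. In the remaining cases, the optimal worst-case error depends on $N\ge2$ as follows.

| | $d=2$ | $d\ge3$ |
|---|---|---|
| fixed $\epsilon>0$, one reading and one bit per round | $\Theta(N^{1/2})$ | $\Theta(N^{1/d})$ |
| $\epsilon=0$, full information | infinite | finite, and $\Omega(N^{1/(d-1)})$ |

### 1.2 Related Work

**Zeroth-order online optimization.** Reference [2] applies ZO oracles to the pursuit of one source by one agent, and [3] bounds gradient-size regret for nonstationary nonconvex losses. Recent work treats compressed communication [4, 5] and direct search under drift [6]. These results concern regret or stationarity and do not enforce separation. Our bearing estimator combines one-point residual feedback [7] with stochastic quantization [8].

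**Multi-robot motion planning.** Reciprocal velocity obstacles [9] and barrier certificates [10] avoid collisions online but do not bound the distance to evading targets. The closest quantitative result is due to Demaine, Fekete, Keldenich, Meijer and Scheffer [11]. They move labeled discs between known, sufficiently separated configurations in time proportional to the largest individual distance. Guo and Yu [12] obtain small constant factors on random grid instances. Turpin, Michael and Kumar [13] show that straight paths given by a least-squares assignment preserve separation, a discrete counterpart of displacement interpolation [14]. We use this fact in Theorem 1.

**Pursuit and evasion.** The proof of Theorem 2 adapts extremal aiming [15], which is related to Blackwell approachability [16]. It also uses the lady-in-the-lake game [17] and steps of length $1/k$, as in Besicovitch's solution of the lion-and-man problem [18]. Its pairwise potential was suggested by interaction Morawetz functionals [19].

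### 1.3 Novelty w.r.t. Existing Works

Compared with [1], we replace average stationarity by certain safety and a comparison with the global optimum, under persistent drift and with weaker feedback. Rerunning the planner of [11] in phases is a natural route to a worst-case bound when the agents know the target positions and are faster by a large factor. Theorem 1 allows any speed advantage, and its error adapts to the actual crowding of the targets. We are not aware of earlier results on the equal-speed dichotomy or of lower bounds like those in Theorem 3.

Section 2 gives the model, Section 3 the two algorithms, and Section 4 the lower bounds. Section 5 concludes, and the Appendix contains the full proofs.

## 2. Preliminaries and Background

Let $d,N\ge2$. Time is continuous, and rounds end at integer times. Agent $i$ is at $x^i_t\in\mathbb R^d$ and its target is at $z^i_t$. We write $x_t$ and $z_t$ for the full configurations. A configuration is *$D$-separated* if all its pairwise distances are at least $D$. An algorithm is *collision-free* if $x_t$ is $r$-separated for every real $t\ge0$. Targets may cross or coincide.

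For a list $v$ of $N$ vectors or scalars and $1\le p\le\infty$, define
$$|v|_p=\Big(\frac1N\sum_{i=1}^N\|v^i\|^p\Big)^{1/p},\qquad \mathrm{OPT}_p(z,D)=\min\{|v-z|_p:\ v\text{ is }D\text{-separated}\},$$
with $|v|_\infty=\max_i\|v^i\|$. The tracking part of the global loss in [1] is $\frac12|x_t-z_t|_2^2$. Every collision-free algorithm satisfies $|x_t-z_t|_p\ge\mathrm{OPT}_p(z_t,r)$, whatever its speed and information.

We write $\hat v=v/\|v\|$. The symbols $c_d,C_d$ denote positive constants that depend only on $d$.

**Assumption 1.** (Bounded Speeds) Targets have speed at most $\beta$, where $0<\beta\le r$. Agents have speed at most $(1+\epsilon)\beta$, where $0\le\epsilon\le1$. The configuration $x_0$ is $r$-separated and known to the server.

**Assumption 2.** (Evading Targets) At the start of each round, an adversary that knows the algorithm and the entire history chooses the target paths for that round. It does not see the random choices that the agents then make for that round.

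These assumptions place no bound on the total drift.

**Assumption 3.** (One-Point Distance Oracle) At the end of round $m$, agent $i$ reads $D^i_m=\|x^i_m-z^i_m\|+\nu^i_m$. The noise satisfies $|\nu^i_m|\le\sigma$ and has mean zero given everything that precedes the reading.

Unlike the two-point oracle analyzed in [1], this oracle lets the target move between any two readings.

**Assumption 4.** (One-Bit Uplink) Each agent sends the server one bit per round. As in [1], the downlink is unrestricted.

## 3. Proposed Method

We describe CF-ZO-TRACK for $\epsilon>0$ and EQ-TRACK for $\epsilon=0$. Each guarantee is followed by an outline of its proof.

### 3.1 CF-ZO-TRACK

Set
$$r_*=\max\{r,\sigma^2/\beta\},\quad \gamma=\frac1{\lceil100\sqrt d/\epsilon\rceil},\quad h=\frac\gamma{\sqrt d},\quad J=15\Big(\frac{16}h\Big)^{2d},\quad a=\frac{\gamma}{(2dJ)^{1/(d-1)}}.$$
Let $K$ be the least multiple of $d/\gamma$ with $\ell:=\beta K\ge A_d\gamma^{-10}r_*$, where $A_d$ is a sufficiently large constant. A *tick* consists of $K$ rounds. In the algorithm and its analysis, time is measured in ticks and length in units of $\ell$. Targets then have speed at most $1$, and round $m$ ends at time $m/K$.

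The motion of agent $i$ has three layers. The *nominal path* $y^i$ consists of straight *legs* aimed at the target. The *safe path* $w^i$ is linear on each tick and stays within $\gamma$ of $y^i$. The actual path $x^i$ adds a random perturbation of size $\mu=\gamma/K$, which is used for sensing.

Legs are longer in crowded regions, which gives the agents time to spread out. Let $\delta^{i,k}$ be the $k$-th smallest of the numbers $\|y^i-y^j\|$, $1\le j\le N$, so that $\delta^{i,1}=0$. The *crowding scale* of agent $i$ is
$$\varrho^i=\max_{1\le k\le N}\big(5k^{1/d}-\gamma\,\delta^{i,k}\big)\in[5,\,5N^{1/d}].\tag{1}$$

Let $\mathbf e_m$ cycle through the standard basis, and put $\Gamma=3/K+2\sigma/\ell$. Then $|D^i_m-D^i_{m-1}|\le\Gamma$. When a leg of duration $s$ ends, the server estimates the bearing of the target from the bits $b^i_m$ of that leg's last $M=\gamma sK$ rounds:
$$g^i=\frac{d\,\Gamma}{\mu M}\sum_m b^i_m\,\mathbf e_m.\tag{2}$$

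**Algorithm 1: CF-ZO-TRACK**

1. Spread the agents for $N$ ticks as in Lemma 1. Reset the clock, and set $y_0=w_0=x_0$ and $u^i=0$.

For $n=0,1,2,\dots$, perform the following steps.

*On the server:*

2. If a leg of agent $i$ ends at $n$, set $u^i=(1+\epsilon/2)\,g^i/\max\{1,\|g^i\|\}$.
3. Each such agent, and every agent when $n=0$, starts a new leg. Its duration $s$ is the largest power of two that divides $n$ and is at most $\varrho^i_n$. Its *goal cube* is the cube $hs(\mathbf k+[0,1)^d)$, $\mathbf k\in\mathbb Z^d$, that contains $y^i_n+su^i$.
4. Agents that start legs with the same duration $s$ and goal cube $Q$ form a *group*. Give the members of each group distinct endpoints $y^i_{n+s}\in Q\cap h\mathbb Z^d$ that minimize $\sum_i\|y^i_{n+s}-y^i_n\|^2$.
5. For $i=1,\dots,N$, choose $w^i_{n+1}$ within $\gamma$ of $y^i_{n+1}$ so that, for every $j<i$ with $\|y^i_n-y^j_n\|\le5$, the vector $w^i_{n+1}-w^j_{n+1}$ has distance at least $a$ from the line $\mathbb R(w^i_n-w^j_n)$. Send $w^i_{n+1}$ to agent $i$.

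*On each agent $i$, in each round $m$ of the tick:*

6. Draw a uniform sign $\varsigma^i_m$ and move linearly to $w^i_{m/K}+\mu\varsigma^i_m\mathbf e_m$.
7. Read $D^i_m$ and send a random bit $b^i_m\in\{\pm1\}$ with mean $-\varsigma^i_m(D^i_m-D^i_{m-1})/\Gamma$.

Step 4 is an assignment problem with at most $5^dN$ sites. In step 5, at least half of the ball is admissible. The next theorem is stated in the original units.

**Theorem 1.** *Let Assumptions 1–4 hold with $\epsilon>0$. CF-ZO-TRACK is well defined, respects the speed limit, and is collision-free on every sample path. There are*
$$\bar r\le C_d\,\epsilon^{-11}r_*,\qquad t_0\le C_d\frac{|x_0-z_0|_\infty+N\bar r}{\epsilon\beta},$$
*and random variables $W^i_t\ge0$ with $\mathbb E\,e^{W^i_t}\le2$, such that for all $t\ge t_0$ and all $p\in[1,\infty]$,*
$$|x_t-z_t|_p\le\mathrm{OPT}_p(z_t,\bar r)+\bar r\,(1+|W_t|_p).\tag{3}$$
*In particular, for $t\ge t_0$,*
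$$\mathbb E|x_t-z_t|_2\le\mathbb E\,\mathrm{OPT}_2(z_t,\bar r)+3\bar r,\qquad \mathbb E|x_t-z_t|_\infty\le C_d\,\bar rN^{1/d}.\tag{4}$$

*Sketch of proof.* The crowding scale varies slowly, so only boundedly many groups pass near any point. The least-squares assignment keeps each group at bounded density. Each agent therefore has at most $J$ neighbors, and step 5 avoids them all. The detours use only part of the speed advantage, and the rest keeps agent $i$ within about $8\varrho^i$ of its target. A covering argument bounds the crowding scales by the cost of any well-separated placement. ∎

The benchmark in (3) has no speed limit and is optimized afresh at each instant. For example, if the targets are $\bar r$-separated at time $t$, the expected root-mean-square error is at most $3\bar r$, however many agents there are and however crowded they were earlier. Safety uses only the bound $\|u^i\|\le1+\epsilon/2$, so it also survives arbitrary sensor faults.

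### 3.2 EQ-TRACK

At equal speeds there is no surplus with which to pay for detours. However, targets that bring two agents together repeatedly must turn, and agents can gain ground on turning targets. EQ-TRACK uses this gain to pay for every encounter. Its building block is the following two-agent rule.

**Proposition 1.** *Let $d\ge3$ and $D>0$. There is an absolute constant $C_0$ and a causal rule with the following property. Given two $\beta$-Lipschitz paths that start at least $D$ apart, it produces two $\beta$-Lipschitz paths with the same starting points that always stay at least $D$ apart. Each output stays within $C_0D$ of its input.*

The rule preserves the speed limit exactly, so it can be composed with itself.

**Algorithm 2: EQ-TRACK**

1. Set $D_k=r(2C_0+1)^{N-k}$ for $k=1,\dots,N$.
2. Spread the agents as in Lemma 1 until time $t_1=ND_1/(2\beta)$.
3. From then on, pass the paths $z^i_t+x^i_{t_1}-z^i_{t_1}$ through stages $k=1,\dots,N$. Stage $k$ applies Proposition 1 with $D=D_k$ to the disjoint pairs $\{i,j\}$ with $i\ne j$ and $i+j\equiv k\pmod N$. It leaves unpaired paths unchanged.
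4. Move the agents along the output of stage $N$.

**Theorem 2.** *Let Assumption 1 hold with $\epsilon=0$ and $d\ge3$, and let the server observe the targets continuously and exactly. EQ-TRACK is collision-free, and for an absolute constant $C$ and all target paths,*
$$\sup_{t\ge0}|x_t-z_t|_\infty\le|x_0-z_0|_\infty+C^Nr.$$

*Sketch of proof.* A potential function supplies a heading and a weight for each of two agents. The agent with the larger error follows its heading, and the other avoids a cylinder around it. The cost of avoidance is charged to an auxiliary vector, which moves inside a large ball. Before that vector reaches the boundary, the second agent can circle the cylinder to the matching side. Circling is possible because the unit sphere of $\mathbb R^{d-1}$ is connected when $d\ge3$. The decreasing distances $D_k$ prevent later stages from undoing earlier ones. ∎

## 4. Lower Bounds

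The following bounds hold for randomized algorithms with exact observations and unlimited communication.

**Theorem 3.** *Consider any collision-free algorithm under Assumptions 1 and 2. Suppose that $\limsup_{t\to\infty}\mathbb E|x_t-z_t|_1<R<\infty$ against every adversary.*

*(a) We have $R\ge c_d\,r\min\{(N/\sqrt\epsilon)^{1/d},\,N^{1/(d-1)}\}$.*

*(b) If $d=2$, then $R\sqrt\epsilon\ge c_2r$. In particular, no such $R$ exists when $\epsilon=0$.*

*(c) If $\epsilon>0$, an adversary can arrange, at an arbitrarily late time $t$, that $z_t$ is $c_d\,\epsilon^{-(d-1)/(2d)}r$-separated while $|x_t-z_t|_1\ge rN^{1/d}/24$.*

*Sketch of proof.* All targets flee along one axis. By making a wide, shallow zigzag at full speed, a target delays its agent while letting it gain very little ground. The adversary delays whichever agents are ahead. This compresses a constant fraction of the fleet into a slab of thickness $O(r+R\sqrt\epsilon)$, and a volume count gives (a). In the plane, the zigzag also forces two level agents to cross, which gives (b). For (c), the targets gather at one point and then scatter away from their agents. ∎

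By Theorems 1 and 3, error of order $N^{1/d}$ is attainable if and only if the agents are strictly faster than the targets. Part (c) shows that the enlarged safety distance in (3) is necessary, and that $\bar r/r$ must diverge as $\epsilon\to0$.

## 5. Conclusion

We determined when agents can track evading targets forever without collisions. With any speed advantage, one noisy distance reading and one bit per round give the optimal dependence on $N$, together with an instantaneous comparison to the best placement. With equal speeds and full information, bounded error is possible exactly when $d\ge3$.

Several quantitative questions remain. The constants in Theorem 1 are large, and its dependence on $\epsilon$ does not match Theorem 3. For $\epsilon=0$ and $d\ge3$, our bounds are $N^{1/(d-1)}$ and $C^N$, and we do not know whether distance-only sensing suffices. We have not evaluated the algorithms numerically.

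## 6. Appendix. Proofs

Auxiliary symbols are local to each subsection. We repeatedly use the inequality $\|\hat u-\hat v\|\le2\|u-v\|/\|v\|$.

### 6.1 Lemmas

**Lemma 1.** (Spreading) *For distinct points $x^i$, let $v^i=\frac1N\sum_{k\ne i}\frac{x^i-x^k}{\|x^i-x^k\|}$. Then $\|v^i\|\le1$, and for $t\ge0$ and $i\ne j$,*
$$\|(x^i+tv^i)-(x^j+tv^j)\|\ge\|x^i-x^j\|+2t/N.$$

To *spread* the agents means to move them with velocities $v^i$ times the targets' maximum speed.

*Proof.* Let $f$ be the direction of $x^i-x^j$. The map $v\mapsto\hat v$ is monotone, so each $k\notin\{i,j\}$ contributes a nonnegative amount to $\langle v^i-v^j,f\rangle$. The two remaining terms contribute $2/N$. ∎

**Lemma 2.** (Packing) *A ball of radius $R$ contains at most $(1+2R/D)^d$ points of a $D$-separated set. Moreover,*
$$\mathrm{OPT}_\infty(z,D)\le DN^{1/d},\qquad \mathrm{OPT}_1(0,D)\ge DN^{1/d}/12.$$

*Proof.* The first claim is a comparison of volumes. For the second, place the points one at a time, noting that $N-1$ balls of radius $D$ cannot cover a ball of radius $DN^{1/d}$.

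For the third, let $v$ be $D$-separated and put $m=|v|_1$. At most one point has norm below $D/2$, so $m\ge D/4$. At least $N/2$ points have norm at most $2m$. Hence $N/2\le(1+4m/D)^d\le(8m/D)^d$. ∎

**Lemma 3.** (Crowding) *Let $\gamma\le1/100$, and let $\varrho$ be given by (1) for a configuration $y$. For every $(136/\gamma)$-separated $v$ and every $p\in[1,\infty]$,*
$$|\varrho|_p\le20+|y-v|_p/16.$$

*Proof.* Let $\theta_i=k^{1/d}$ for a maximizing $k$ in (1). Then $\varrho^i\le5\theta_i$. Since $\varrho^i>0$, the ball $B_i$ with center $y^i$ and radius $5\theta_i/\gamma$ contains $y^j$ for at least $\theta_i^d$ indices $j$.

Fix $u\ge4$. Among the balls with $\theta_i>u$, select disjoint balls $B_m$ greedily in order of decreasing radius, as in Vitali's covering lemma. Their threefold dilates cover all these balls. Let $I$ be the set of indices $j$ such that $y^j$ lies in one of the dilates. Then $I\supseteq\{i:\theta_i>u\}$ and $|I|\ge\sum_m\theta_m^d$.

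If $j\in I$ and $\|y^j-v^j\|\le160u$, then $v^j$ lies within $(15/\gamma+160)\theta_m\le17\theta_m/\gamma$ of some selected center $y^m$. By Lemma 2, the number of such $j$ is at most
$$\sum_m(1+\theta_m/4)^d\le\sum_m(\theta_m/2)^d\le|I|/2.$$
Therefore
$$\#\{i:\theta_i>u\}\le2\,\#\{j:\|y^j-v^j\|>160u\}\qquad\text{for all }u\ge4.$$
Integrating these tail bounds gives $|(\theta-4)_+|_p\le2^{1/p}|y-v|_p/160$, and the claim follows. ∎

### 6.2 Proof of Theorem 1

We use the units of Section 3.1. By Lemma 1, the spreading stage is collision-free and $y_0$ is $1$-separated. Steps 1–3 below form an induction over ticks and use only $\|u^i\|\le1+\epsilon/2$.

**Step 1: legs and speeds.** A goal cube has diameter $\gamma s$, so the velocity of $y^i$ is within $\gamma$ of $u^i$. The safe path adds at most $2\gamma$ to the speed, and the perturbation adds at most $2\mu K=2\gamma$. All three paths thus have speed at most $1+\epsilon/2+5\gamma\le1+\epsilon\le2$.

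Order statistics are $1$-Lipschitz in the maximum norm, so
$$|\varrho^i_t-\varrho^i_{t'}|\le4\gamma|t-t'|,\qquad|\varrho^i_t-\varrho^j_t|\le\gamma\|y^i_t-y^j_t\|.\tag{5}$$
We claim that every leg $[n,n+s]$ of agent $i$ satisfies
$$s\le\varrho^i_n<4s,\qquad\text{and hence}\qquad0.9s\le\varrho^i_t\le4.1s\ \text{ on the leg}.\tag{6}$$

This is clear for $n=0$. Otherwise, let the previous leg have duration $s_-$, and suppose that $\varrho^i_n\ge4s$. By the choice of $s$, we have $2s\nmid n$. Since $s_-\mid n$, this gives $s_-\le s$. Also $4s\le\varrho^i_n\le4.1s_-$, so $s=s_-$. Then $2s$ divides $n-s$, and the previous choice implies $\varrho^i_{n-s}<2s$. By (5), $\varrho^i_n<2.1s$, a contradiction. This proves (6), which also shows that consecutive durations differ by a factor of at most $4$.

The members of a group start within $3s+\gamma s\le4s$ of each other. If there are $k$ of them, (1) and (6) give $5k^{1/d}-4\gamma s<4s$, so $k<s^d$. The goal cube contains $s^d$ grid points, so step 4 of the algorithm is feasible.

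**Step 2: bounded density.** Split each group into at most five *convoys* according to the duration of the previous leg. A group formed at time $0$ is a single convoy.

Agents that finish legs of equal duration at the same time occupy distinct grid points. Thus two members of a convoy have relative positions $v$ at the start and $v'$ at the end with $\|v\|,\|v'\|\ge h$. Exchanging their endpoints cannot lower the assignment cost, so $\langle v,v'\rangle\ge0$. It follows that
$$\|(1-\theta)v+\theta v'\|^2\ge h^2/2\qquad(0\le\theta\le1).$$
Each convoy is therefore $h/\sqrt2$-separated throughout its leg.

Call $j$ a *neighbor* of $i$ at tick $n$ if $\|y^i_n-y^j_n\|\le5$, and consider the legs that the neighbors follow during $[n,n+1]$. By (5), $\varrho^j_n/\varrho^i_n\in[0.99,1.01]$. By (6), these legs have at most three different durations.

A duration $s$ determines the start time of the leg. Its goal cube meets the ball of radius $5+2s\le7s$ around $y^i_n$, which leaves at most $(14/h+2)^d\le(16/h)^d$ cubes. By Lemma 2, each convoy contains at most $(1+10\sqrt2/h)^d\le(16/h)^d$ neighbors. Hence $i$ has at most $3\cdot5\cdot(16/h)^{2d}=J$ neighbors.

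**Step 3: safety.** Suppose that $w_n$ is $a$-separated, as it is for $n=0$. Let $\omega_k$ be the volume of the unit ball in $\mathbb R^k$. An inscribed double cone gives $\omega_d\ge2\omega_{d-1}/d$.

In step 5 of the algorithm, each neighbor excludes a cylinder of radius $a$ from a ball of radius $\gamma$. The excluded fraction is at most
$$\frac{2\gamma\,\omega_{d-1}a^{d-1}}{\omega_d\gamma^d}\le d\,(a/\gamma)^{d-1}=\frac1{2J}.$$
At least half of the ball is therefore admissible.

For two neighbors, let $v$ and $v'$ be the relative positions of their safe paths at times $n$ and $n+1$. Then $\|v'\|\ge a$, and the triangle with vertices $0,v,v'$ has area at least $a^2/2$. Since $\|v-v'\|\le4$, the segment $[v,v']$ stays at distance at least $a^2/4$ from $0$. The safe paths of non-neighbors stay at least $5-4-2\gamma\ge a$ apart.

Thus $w_{n+1}$ is $a$-separated, and $w_t$ is always $a^2/4$-separated. Since $a\ge c_d\gamma^5$, the actual distances in the original units are at least $\ell a^2/4-2\gamma\beta\ge r$ when $A_d$ is large enough.

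**Step 4: bearing estimates.** Fix an agent and drop its index. Condition on the history before round $m$ and on the paths of $z$ and $w$ during that round. With $v=z_{m/K}-w_{m/K}$, Assumptions 2 and 3 show that $\Gamma b_m/\mu$ has conditional mean
$$\frac{\|v+\mu\mathbf e_m\|-\|v-\mu\mathbf e_m\|}{2\mu}=\frac1{2\mu}\int_{-\mu}^{\mu}\Big\langle\frac{v+\theta\mathbf e_m}{\|v+\theta\mathbf e_m\|},\mathbf e_m\Big\rangle\,d\theta.\tag{7}$$

Each coordinate of (2) is an average of $M/d$ such terms. Call a leg *bad* if, in some coordinate, this average differs by more than $\gamma$ from the average of the conditional means. Each term lies in an interval of length $2\Gamma/\mu$, and $(3\beta+2\sigma)^2\le25\beta r_*$. Conditionally on the history at the start of a leg of duration $s$, the Azuma–Hoeffding inequality gives
$$\Pr(\text{bad})\le2d\exp\Big(-\frac{M\gamma^2\mu^2}{2d\,\Gamma^2}\Big)\le2d\exp\Big(-\frac{\gamma^5\ell s}{50\,d\,r_*}\Big)\le\frac\gamma4e^{-16s}\tag{8}$$
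when $A_d$ is large enough.

Put $q_t=z_t-y_t$. Suppose that a leg of duration $s_-$ ends at $n$ and is not bad, and that $\|q_n\|\ge4\varrho_n$. By (6), $\|q_n\|\ge3.6s_-$. For the rounds used in (2), all points $v+\theta\mathbf e_m$ in (7) lie within $5\gamma s_-$ of $q_n$. Their directions are therefore within $3\gamma$ of $\hat q_n$.

Hence $\|g-\hat q_n\|\le4\sqrt d\,\gamma$. Projection onto the unit ball is nonexpansive, so on the next leg
$$\|\dot y-(1+\epsilon/2)\hat q_n\|\le7\sqrt d\,\gamma.\tag{9}$$

**Step 5: tracking.** Let $\phi_t=\|q_t\|-8\varrho_t$, and consider a leg $[n,n+s]$ other than the first.

If $\|q_n\|<4\varrho_n$, then $\|q_t\|\le7\varrho_n$ and $\varrho_t\ge0.96\varrho_n$ on the leg. So $\phi\le0$ throughout it.

If $\|q_n\|\ge4\varrho_n$, we claim that on the leg
$$\phi_t\le\phi_n-\gamma(t-n)+16s_-\mathbf 1\{\text{the previous leg is bad}\}.\tag{10}$$
When the previous leg is not bad, (5) and (9) give
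$$\phi_t\le\phi_n-\big(\epsilon/2-7\sqrt d\,\gamma-32\gamma\big)(t-n)\le\phi_n-\gamma(t-n).$$
When it is bad, (10) follows because $\phi$ grows at rate at most $3+32\gamma\le4-\gamma$ and $s\le4s_-$.

Let $S(m,t)$ be $16$ times the total duration of the bad legs that end in $[m,t]$, and define
$$U_t=\max_{m\in\mathbb Z\cap[0,t]}\big(S(m,t)-\gamma(t-m)/2\big)_+.$$
Let $s_1\le5N^{1/d}$ be the duration of the first leg. Suppose that $t\ge s_1$ and $\phi_t>0$. Let $m$ be the last start of a leg in $[s_1,t]$ with $\phi_m\le0$, or let $m=s_1$ if there is none. Every leg between $m$ and $t$ contains a point at which $\phi>0$, so (10) applies to each of them. Summing,
$$\phi_t\le\phi_m+S(m,t)-\gamma(t-m).$$

Either $\phi_m\le0$, or $m=s_1$ and $\phi_m\le\|q_0\|+15N^{1/d}$. Consequently,
$$\|q_t\|\le8\varrho_t+U_t\qquad\text{for }t\ge5N^{1/d}+\frac2\gamma\big(\|q_0\|+15N^{1/d}\big).\tag{11}$$
The spreading stage lasts $N$ ticks and increases each error by at most $2N$. In the original units, (11) therefore holds from a time $t_0$ of the stated size.

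At most $t-m+1$ legs end in $[m,t]$, and whether a leg does so is known when it starts. By (8), the product over these legs of $e^{16s\mathbf 1\{\text{bad}\}}/(1+\gamma/4)$ is a supermartingale. Hence $\mathbb E e^{S(m,t)}\le e^{\gamma(t-m+1)/4}$, and
$$\mathbb Ee^{U_t}\le1+e^{\gamma/4}\sum_{k\ge0}e^{-\gamma k/4}\le5/\gamma.\tag{12}$$

**Step 6: comparison with the optimum.** Let $\kappa=136/\gamma$, and let $v$ attain $\mathrm{OPT}_p(z_t,\kappa)$. By (11) and Lemma 3,
$$|y_t-z_t|_p\le160+\tfrac12\big(|y_t-z_t|_p+|z_t-v|_p\big)+|U_t|_p.$$
Since $\|x^i_t-y^i_t\|\le2\gamma$, we obtain
$$|x_t-z_t|_p\le\mathrm{OPT}_p(z_t,\kappa)+321+2|U_t|_p.$$

Set $\bar r=\kappa\ell$ and $W=2U/\kappa$. This gives (3). Jensen's inequality and (12) give $\mathbb Ee^{W^i_t}\le(5/\gamma)^{\gamma/68}\le2$. Finally, (4) follows from Lemma 2 and the bounds $\mathbb E(W^i_t)^2\le2$ and $\mathbb E\max_iW^i_t\le\log(2N)$. ∎

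### 6.3 Proofs of Proposition 1 and Theorem 2

*Proof of Proposition 1.* Rescale so that $\beta=D=1$. Denote the inputs by $z=(z^1,z^2)$, the outputs by $x=(x^1,x^2)$, and the error by $e=z-x\in\mathbb R^{2d}$. Put $B=512$ and $\rho=10^6B$.

**Step 1: episodes.** The agents stand still while $\|e\|<\rho$. When $\|e\|=\rho$, an *episode* begins. Let $e_0$ be the error at that moment. The episode ends when $\|e-e_0\|=\rho/100$, so it lasts at least $\rho/300$.

We will show that the agents stay separated during an episode and that $\|e\|<\rho$ when it ends. Then $\|e\|\le1.01\rho$ at all times, which proves the proposition.

Write $e_0/\rho=(P_1,P_2)$, and label the agents so that $\|P_1\|\ge\|P_2\|$. Let $f=\hat P_1$, let $\Pi$ be the orthogonal projection onto $f^\perp$, and put $Y=\Pi(x^1-x^2)$.

At the start of the episode, agent 1 waits while agent 2 moves perpendicularly away from the line $x^1+\mathbb Rf$, until $\|Y\|\ge1$. This takes time at most $1$, does not reduce their distance, and changes $e$ by at most $3$. For the rest of the episode we maintain $\|Y\|\ge1$, which ensures separation. We also maintain an auxiliary vector $G\in f^\perp$ with $\|G\|\le B$, initially $G=B\hat Y$.

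**Step 2: the potential.** For $p=(p_1,p_2)$ in the unit ball of $\mathbb R^{2d}$, define
$$\Psi(p,G)=\|p_2\|\big(B+\langle p_1,G\rangle\big)+\|p_1\|\big(B-\langle p_2,G\rangle\big)+2B\|p\|^2,$$
$$q=e-e_0/2,\qquad F(p)=\langle p,q\rangle-\Psi(p,G),\qquad V=\max_{\|p\|\le1}F(p).$$
Both parentheses in $\Psi$ lie in $[0,2B]$. Thus $0\le\Psi\le5B$ and
$$\|q\|-5B\le V\le\|q\|.\tag{13}$$

The first product in $\Psi$ equals $\max_{\|n\|\le1}\langle n,p_2\rangle(B+\langle p_1,G\rangle)$. Each function in this maximum becomes convex after adding $B\|p\|^2/2$. The same holds for the second product. Hence $\Psi-B\|p\|^2$ is convex, and the maximizer $p$ of $F$ satisfies
$$F(p')\le V-B\|p'-p\|^2\qquad(\|p'\|\le1).\tag{14}$$

By (13), $\langle p,q\rangle\ge\|q\|-5B$. Since $\|q\|\ge0.49\rho$, we get $\|p-\hat q\|^2\le10B/\|q\|\le10^{-4}$. Also $\|\hat q-e_0/\rho\|\le0.04$, so $\|p-e_0/\rho\|\le0.05$.

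Write $p_i=\lambda_iv_i$ with $\lambda_i\ge0$ and $\|v_i\|=1$, taking $v_2=v_1$ if $p_2=0$. Then
$$\lambda_1\ge1/2,\qquad\|\Pi v_1\|\le1/10.\tag{15}$$

**Step 3: the motion.** Divide the rest of the episode into steps of durations $1,\frac12,\frac13,\dots$. At the start of each step, compute the maximizer $p$ and hold it fixed. Put $\omega=\Pi(v_1-v_2)$, so that $\|\omega\|\le1.1$. Agent 1 has velocity $v_1$. Agent 2 has a unit velocity $u$, chosen in one of two modes.

In the *free mode*, $\|Y\|\ge1$, $G=B\hat Y$ and $u=v_2$. Then $\dot Y=\omega$ and
$$\langle\omega,\dot G\rangle=B\big(\|\omega\|^2-\langle\omega,\hat Y\rangle^2\big)/\|Y\|\ge0.$$

The *steering mode* begins when $\|Y\|=1$ and $\langle Y,\omega\rangle<0$ in the free mode. In it we set $\dot G=8\omega$, so $G$ enters the open ball of radius $B$. The mode lasts, possibly over many steps, until $\|G\|=B$ again. Meanwhile $Y$ moves on the unit sphere of $f^\perp$ by the following rules.

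- Initially $Y=\hat G$, and $Y$ moves with $\hat G$ as long as $\|G\|\ge B/2$.
- While $\|G\|<B/2$, the vector $Y$ stays fixed.
- When $\|G\|$ rises to $B/2$, the vector $Y$ follows a shortest arc to the current $\hat G$ and then the subsequent trace of $\hat G$. It moves at speed $\|\omega\|/4$ until it catches $\hat G$, and then moves with it. This rule applies as long as $\|G\|\ge B/2$.

The arc exists because $\dim f^\perp\ge2$. This is the only use of $d\ge3$.

When $\|G\|\ge B/2$, the speed of $\hat G$ is at most $\|\omega\|/32$. For $\|G\|$ to rise from $B/2$ to $B$, we need $\int\|\omega\|\,dt\ge32$. During that time $Y$ can gain arc length $32(\frac14-\frac1{32})=7>\pi$.

Therefore $Y=\hat G$ whenever steering ends, and the free mode resumes without a jump. At that moment $\langle Y,\omega\rangle\ge0$, so the mode stays free for the rest of the step. In particular, each step contains at most two switches.

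It remains to realize the prescribed velocity $\dot Y=\xi$, where $\|\xi\|\le\|\omega\|/4$. Choose the unit vector $u$ with $\Pi u=\Pi v_1-\xi$ and $\langle u,f\rangle\langle v_2,f\rangle\ge0$. It exists because (15) gives $\|\Pi u\|\le1/2$. We have $\|\Pi(u-v_2)\|=\|\omega-\xi\|\le\frac54\|\omega\|$, and
$$|\langle u-v_2,f\rangle|=\frac{\big|\,\|\Pi u\|^2-\|\Pi v_2\|^2\big|}{|\langle u,f\rangle|+|\langle v_2,f\rangle|}\le\sqrt3\,\|\Pi(u-v_2)\|.$$
Thus $1-\langle v_2,u\rangle=\frac12\|u-v_2\|^2\le4\|\omega\|^2$. Since $\lambda_1\ge1/2$, both modes satisfy
$$1-\langle v_2,u\rangle\le\lambda_1\langle\omega,\dot G\rangle.\tag{16}$$

**Step 4: the potential stays bounded.** The function $\Psi$ depends on $G$ through $\langle A(p),G\rangle$, where
$$A(p)=\|p_2\|p_1-\|p_1\|p_2=\lambda_1\lambda_2(v_1-v_2).$$
For the fixed $p$ of a step, we have $\langle p,\dot z\rangle\le\lambda_1+\lambda_2$. By (16), almost everywhere
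$$\frac{d}{dt}F(p)\le\lambda_2\big(1-\langle v_2,u\rangle\big)-\lambda_1\lambda_2\langle\omega,\dot G\rangle\le0.$$

Over any initial part of step $k$, the vector $q$ changes by at most $3/k$ and $G$ by at most $2B/k$. The map $A$ is $4$-Lipschitz on the unit ball. So the increment of $F(p')$ is $(9B/k)$-Lipschitz in $p'$, and it is nonpositive at $p'=p$. By (14), $V$ increases by at most
$$\max_{s\ge0}\big(9Bs/k-Bs^2\big)=81B/(4k^2).$$

These increments sum to less than $34B$. By (13), $\|q\|\le\rho/2+3+39B\le\rho/2+40B$ throughout the episode. If the episode ends, the parallelogram identity gives
$$\|e\|^2=2\|q\|^2+\rho^2/2-\|e-e_0\|^2\le\rho^2+80B\rho+3200B^2-10^{-4}\rho^2<\rho^2.\qquad∎$$

*Proof of Theorem 2.* By Lemma 1, the spreading stage is collision-free and ends in a $D_1$-separated configuration. It increases each error by at most $ND_1$. All stages start from this configuration, so Proposition 1 applies to each of them. Their composition is causal and preserves the speed limit.

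Every pair is treated at some stage $k$, after which its distance is at least $D_k$. Later stages reduce this distance by at most $2C_0\sum_{l>k}D_l=D_k-r$. The output is therefore $r$-separated. Each error is at most
$$|x_0-z_0|_\infty+ND_1+C_0\sum_kD_k\le|x_0-z_0|_\infty+(4C_0+2)^Nr.\qquad∎$$

### 6.4 Proof of Theorem 3

Rescale lengths so that $\beta=1$, and hence $r\ge1$. Write $e^i=z^i-x^i$. Targets that gather at the origin and stay there force $R\ge rN^{1/d}/12$, by Lemma 2. This proves (a) and (b) for $\epsilon>10^{-4}$. For those two parts, assume from now on that $\epsilon\le10^{-4}$.

**The adversary.** Fix $\alpha\in(200\epsilon,1/2]$ and define
$$\cos\theta=1-\alpha,\qquad\tau=\lceil500R/\sqrt\alpha\rceil,\qquad\delta=4\alpha\tau,$$
where $\theta$ is acute. Then
$$\sqrt\alpha\le\sin\theta\le\sqrt{2\alpha},\qquad2000R\sqrt\alpha\le\delta\le2000R\sqrt\alpha+4\alpha,\qquad8\epsilon\tau\le\delta/100.\tag{17}$$

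The targets first gather at the origin and then move in phases of $4\tau$ rounds. In each phase, a target does one of two things:

- It goes *straight* along the first axis at unit speed.
- It *zigzags* in the first two coordinates, with velocities $(\cos\theta,\sin\theta)$, $(\cos\theta,-\sin\theta)$ and $(\cos\theta,\sin\theta)$ for times $\tau$, $2\tau$ and $\tau$.

In both cases it ends the phase on the first axis. A zigzag shortens its advance by $\delta$.

Let $\Delta^i$ be the change in the first coordinate of $e^i$ over a phase. The first coordinate $X^i$ of agent $i$ then changes by
$$4\tau-\delta\,\mathbf 1\{\text{target }i\text{ zigzags}\}-\Delta^i.\tag{18}$$
Let $H^i$ be the sum of $\|e^i\|$ at times $0,\tau,3\tau,4\tau$ of the phase.

While a target has constant unit velocity $u$, the quantity $\langle u,e^i\rangle$ decreases at rate at most $\epsilon$. Summing over the three pieces of a zigzag gives $\Delta^i\cos\theta+2H^i\sin\theta\ge-4\epsilon\tau$. For a straight target, $\Delta^i\ge-4\epsilon\tau$. In both cases,
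$$\Delta^i\ge-8\epsilon\tau-6\sqrt\alpha\,H^i.$$

Let $\operatorname{av}$ denote the upper limit, as $k\to\infty$, of the expected average over all agents and the first $k$ phases. Then $\operatorname{av}H\le4R$. The increments $\Delta^i$ telescope, so $\operatorname{av}\Delta=0$. Using $|\Delta|=\Delta+2\max\{-\Delta,0\}$ and (17), we get
$$\operatorname{av}|\Delta|\le16\epsilon\tau+48R\sqrt\alpha\le\delta/20.\tag{19}$$
This holds for any rule that selects the zigzagging targets at the start of each phase.

**Proof of (a).** Let $\Phi=\min_c\frac1N\sum_i|X^i-c|$, and let $c_0$ be a minimizer at the start of a phase. Target $i$ zigzags exactly when $X^i>c_0$.

By (18), the new $X^i$ lies within $\big||X^i-c_0|-\delta/2\big|+|\Delta^i|$ of $c_0+4\tau-\delta/2$. If $\varphi$ is the fraction of agents with $|X^i-c_0|<\delta/2$, it follows that
$$\Phi_{\mathrm{new}}\le\Phi-\delta/2+\delta\varphi+|\Delta|_1.$$
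Since $\Phi\ge0$, summing over phases and using (19) gives $\operatorname{av}\varphi\ge9/20$.

By Markov's inequality, the fraction of agents with $\|e^i\|>4R$ at the start of a phase has average at most $1/4$. The other agents counted by $\varphi$ lie in a cylinder of radius $4R$ and length $\delta$. They are $r$-separated, so a comparison of volumes gives
$$N/5\le C_d(1+R/r)^{d-1}(1+\delta/r).$$

Now use $R\ge r/12$ and (17), and let $\alpha\downarrow200\epsilon$. With a new constant,
$$N\le C_d\big((R/r)^{d-1}+\sqrt\epsilon\,(R/r)^d\big),$$
which implies (a).

**Proof of (b).** Let $d=2$, and suppose that $\delta\le r/5$. Form $\lfloor N/2\rfloor$ disjoint pairs. At the start of a phase, label a pair $i,j$ so that $g=X^i-X^j\ge0$. Target $i$ zigzags and target $j$ goes straight.

Put $A=|\Delta^i|+|\Delta^j|$ and $H=H^i+H^j$. We claim that the gap $g'$ at the end of the phase satisfies
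$$|g'|\le g-\delta+2A+\frac{2\delta H}{\tau\sin\theta}.\tag{20}$$

By (18), $|g'|\le|g-\delta|+A$. This proves (20) if $g\ge\delta$, if $H\ge\tau\sin\theta$, or if $A\ge2\delta$. We show that one of these three conditions holds.

Suppose that $g<\delta$ and $H<\tau\sin\theta$. The second coordinate of $x^i-x^j$ is then positive at time $\tau$ and negative at time $3\tau$. It vanishes in between, and at that moment $|X^i-X^j|\ge r$.

For $k\in\{i,j\}$, the shortfall $(1+\epsilon)t-(X^k_t-X^k_0)$ starts at $0$ and is nondecreasing. By (18), it ends the phase at a value of at most $4\epsilon\tau+\delta+A$. Hence
$$r\le g+4\epsilon\tau+\delta+A\le3\delta+A.$$
So $A\ge2\delta$, and (20) is proved.

Sum (20) over the at least $N/3$ pairs and over the phases. By (19) and $\tau\sin\theta\ge500R$,
$$\frac\delta3\le\frac\delta{10}+\frac{8\delta}{500},$$
which is false. Thus $\delta>r/5$ for every admissible $\alpha$. Letting $\alpha\downarrow200\epsilon$ in (17) yields
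$$2000R\sqrt{200\epsilon}\ge r/5-800\epsilon\ge r/10.$$

**Proof of (c).** Keep all targets at the origin until an arbitrarily late integer time $t_1$. By Lemma 2, $|x_{t_1}|_1\ge4L$, where $L=rN^{1/d}/48$. Let $f^i=-\hat x^i_{t_1}$, or any unit vector if $x^i_{t_1}=0$, and put $T=L/\epsilon$.

The cap $\{v:\|v\|\le T,\ \langle v,f^i\rangle\ge T-L\}$ contains a cone of height $L$ and base radius $\sqrt{LT}$. Its volume is therefore at least $c_dNr^d\epsilon^{-(d-1)/2}$. Choosing points greedily, we find one point $v^i$ in each cap such that $v$ is $c_d\,\epsilon^{-(d-1)/(2d)}r$-separated, with a new constant $c_d$.

Move target $i$ straight to $v^i$ in time $T$. On arrival,
$$\langle z^i-x^i,f^i\rangle\ge T-L+\|x^i_{t_1}\|-(1+\epsilon)T=\|x^i_{t_1}\|-2L.$$
Averaging over $i$ gives $|x-z|_1\ge2L=rN^{1/d}/24$. ∎
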